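# Solving Layered Fixed Point Logic with Few Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving Layered Fixed Point Logic by instantiation takes quadratic time for unary recursion along a binary relation on $n$ elements. We ask how much of a speed-up for a single quantifier survives the recursion. Suppose that the relation is the support of a matrix of polynomially bounded non-negative integers, that entries can be read in constant time, and that products with vectors on either side take time $T\ge n$. We show that every formula of width one (roughly, unary recursion with modal quantifiers) can then be solved deterministically in time $O(n\sqrt T\log^4 n)$ per symbol. For algorithms that see such a matrix only through entries and products, this is optimal up to logarithmic factors for $T\le n^2$, even with randomization. Sharing products between instances gives bounds for arbitrary graphs. Bit-vector analyses with $n$ nodes and $n$ facts take time $O(n^{2.686})$. A CTL formula $\Phi$ of temporal depth $h\ge1$ and size at most $n^{0.32}$ can be checked on $n$ states in time $n^{2+o(1)}\sqrt{h|\Phi|}$.

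## 1 Introduction

Layered Fixed Point Logic (LFP) was introduced by Filipiuk, Nielson and Nielson [9] as a common language for inductive and co-inductive specifications. They bound the cost of solving a formula by instantiating its variables. From this they recover the classical running times for bit-vector analysis, arc consistency and CTL model checking. Their solver works differently: it operates on whole relations, in the hope that a structured relation is cheaper than its tuples.

Such savings do exist for a single quantifier. Evaluating $\exists y:G(x,y)\wedge R(y)$ for all $x$ amounts to a matrix–vector product. For the relation $C(y-x)$ in the scheduling example of [9], this is a convolution and takes nearly linear time. In a bit-vector analysis all facts use the same flow graph, so their products combine into one matrix multiplication. However, a fixed point over $n$ elements may need $n$ rounds, and each product has $n$ outputs. Plain iteration therefore remains quadratic, however fast the product is.

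In this paper we determine how much of the saving can be kept. Consider a fixed formula of width one (Definition 3), over non-negative matrices with constant-time access to entries. If a product costs $n^{2-\varepsilon}$, where $0<\varepsilon\le1$, then the whole formula costs $n^{2-\varepsilon/2}$ up to logarithmic factors. This holds deterministically, for both quantifiers and both kinds of layer. We also prove that no algorithm using only entries and products achieves a better exponent on all matrices with polynomially bounded weights.

The closest earlier algorithms known to us are those of Kratsch and Spinrad [10]. They use periodic matrix multiplication to find star cutsets, two-pairs and dominating pairs in undirected graphs in time $O(n^{2.79})$, and we borrow their idea of refreshing many searches together. Correcting an outdated product from a log of changes is standard in dynamic algebra [13], and keeping one support per value comes from AC-6 [2]. The exponent $(3+\omega)/2$ that we obtain for shared products is familiar from bottleneck paths [7]. Algorithms for multi-source reachability such as [8] search one graph, whereas each data flow fact has its own subgraph.

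Our analysis rests on a bound for greedy reassignment of supports. Bhattacharya, Saranurak and Sukprasert [4] treat a related reassignment problem by random resampling. As for lower bounds, Chatterjee et al. [5] show that safety requires $\Omega(n)$ symbolic image operations, and Sun et al. [14] study matrix–vector products as queries. Neither model has cheap access to single entries, which is what makes a sublinear number of products possible here. Our lower bound adapts the idea behind the rigidity of triangular matrices [12].

Section 2 fixes the logic and the cost model, and Section 3 states the upper and lower bounds. Sections 4, 5 and 6 apply them to data flow analysis, constraint satisfaction and model checking. Section 7 concludes. The main proofs are in the appendices.

## 2 Syntax and Semantics

We work over the universe $\mathcal U=\{0,\dots,n-1\}$ with $n\ge2$, and put $\lambda=\lfloor\log_2 n\rfloor+1$. The notation $\tilde O$ hides powers of $\lambda$. We first recall the logic of [9].

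**Definition 1.** *Conditions* are built from queries $R(\vec x)$ and $\neg R(\vec x)$ and the constants *true* and *false*, using $\wedge,\vee,\exists,\forall$. A *define* layer is built from implications $c\Rightarrow R(\vec u)$ using $\wedge$ and $\forall$, where $c$ is a condition and $\vec u$ is a tuple of terms. A *constrain* layer is built likewise from implications $R(\vec u)\Rightarrow c$. In both cases the layer *asserts* $R$. A *formula* $cls$ is a sequence of closed layers that is stratified: a relation is asserted in at most one layer, is not queried before that layer, and is queried negatively only after it.

Relations that are never asserted are inputs. The *best solution* is obtained layer by layer. A define layer receives the least relations that satisfy it, and a constrain layer the greatest. A constrained relation may be returned by listing its complement.

We use a word RAM on which input relations and function symbols are evaluated in constant time. Some binary input relations are designated as *guards* and come with more structure.

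**Definition 2.** A *presentation* of a guard $G$ is an $n\times n$ matrix $M$ of non-negative integers of $O(\log n)$ bits such that $G(a,b)$ holds exactly when $M[a,b]>0$. A *look-up* returns an entry of $M$ in constant time. A *product* returns $Mv$ or $M^{\mathsf T}v$, over the integers, for a given $v\in\{0,1\}^n$.

The adjacency matrix is always a presentation. The converse of a guard is also regarded as a guard, presented by $M^{\mathsf T}$.

**Definition 3.** A *step* is a condition of one of the forms
$$\exists y:G(x,y)\wedge c\qquad\text{or}\qquad\forall y:\neg G(x,y)\vee c,$$
where $G$ is a guard, $x\ne y$, and $x$ is not free in $c$. We regard a step as a single operator whose only immediate subcondition is $c$. With this convention, the *width* of a formula is the largest number of free variables in any of its implications or subconditions.

Quantifiers that are not steps are allowed, and their bodies count towards the width in the usual way.

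*Example 1.* The formula
$$\mathit{constrain}\big(\forall x:D(x)\Rightarrow\exists y:G(x,y)\wedge D(y)\big)\tag{1}$$
has width one and quantifier depth two. In its best solution, $D$ consists of the elements from which an infinite path starts. Thus $D\neq\emptyset$ exactly when $G$ has a cycle. Instantiation solves (1) in time $O(n^2)$.

## 3 Optimal Solving

**Supports.** Call a column $b$ a *support* of a row $a$ if $M[a,b]>0$. The first lemma finds supports within a changing set of columns.

**Lemma 1.** *Let $M$ be a presentation and $\beta\ge1$ an integer. One can deterministically maintain an initially empty set $A\subseteq\mathcal U$ under the following operations:*

- *insert an element, with a priority in $\{0,\dots,n\}$;*
- *delete an element;*
- *$\mathit{find}(a)$: return a support of $a$ in $A$ of least priority, or report that there is none.*

*Any $r$ operations use $O(r\lambda/\beta)$ products, $O(n)$ time to handle each product, and $O(r\beta\lambda)$ further time.*

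*Proof.* See Appendix A. ∎

To solve (1) we must notice when a row loses its last support. We let each row hold on to one support and look for another when that one is deleted. With a careless choice, every row may have to move after every deletion.

The *greedy rule* avoids this. The *load* of a column is the number of rows assigned to it. At the start, the rows are assigned one at a time, each to a support of least load. When a column is deleted, its rows are reassigned one at a time, each to a remaining support of least load. A row with no remaining support is dropped.

**Lemma 2.** *For every $n\times n$ matrix, every order of deletions and every way of breaking ties, the greedy rule makes at most $8n\lambda^3$ assignments.*

*Proof.* See Appendix B. ∎

**Complexity.** Together, the two lemmas let us propagate truth values through a step without instantiating its guard.

**Proposition 1.** *Fix $w\ge1$. For every formula $cls$ of width at most $w$ and every integer $\beta\ge1$, the best solution can be computed deterministically with $O(|cls|\,n^w\lambda^4/\beta)$ products, $O(n)$ time to handle each product, and $O(|cls|\,n^w\beta\lambda^4)$ further time. In particular, if every product takes time at most $T$, where $T\ge n$, then the best solution can be computed in time*
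$$O\big(|cls|\,n^w\sqrt T\,\lambda^4\big).$$

*Proof.* See Appendix C. ∎

An arbitrary matrix need not have a fast product, but many products with the same matrix can be computed together. Let $\mu(n,d)\ge n^2+nd$ bound the time needed to multiply an $n\times n$ and an $n\times d$ zero-one matrix over the integers.

**Proposition 2.** *Fix a formula of width one. Its best solutions for $d$ inputs that share the same guards, given by adjacency matrices, can be computed deterministically in total time*
$$O\big(n\sqrt{d\,\mu(n,d)}\,\lambda^4\big).$$

*Proof.* See Appendix D. ∎

We have $\mu(n,n)=n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. By [15], $\omega<2.372$, and $\mu(n,d)=n^{2+o(1)}$ for $d\le n^{0.32}$. The time in Proposition 2 is therefore at most
$$n^{(3+\omega)/2+o(1)}=O(n^{2.686})\ \text{ for }d\le n,\qquad n^{2+o(1)}\sqrt d\ \text{ for }d\le n^{0.32}.\tag{2}$$
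The bound $\omega\le9/4$ announced in [11] would lower the first exponent to $2.625+o(1)$.

**Lower bound.** On formula (1), Proposition 1 uses $\tilde O(n\beta)$ look-ups and $\tilde O(n/\beta)$ products. This trade-off is optimal up to logarithmic factors for all $1\le\beta\le n$.

**Proposition 3.** *Consider a randomized algorithm that accesses the guard in (1) only through at most $p$ look-ups and $q$ products, chosen adaptively. Suppose that it decides whether $D=\emptyset$, with error probability at most $1/3$, for every presentation with entries at most $4n^2$. Then*
$$(p+n)(q\lambda+1)\ge n^2/420.$$
*Consequently $p+qT=\Omega\big(n\sqrt{T/\lambda}\big)$ whenever $n\le T\le n^2$.*

*Proof.* See Appendix E. ∎

All other computation is free in Proposition 3. A product reveals the image or preimage of a set, so the bound also covers algorithms that use symbolic image operations.

## 4 Application to Data Flow Analysis

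Consider a flow graph with $n$ nodes and edge relation $E$, and a bit-vector framework with $d$ facts. The bound obtained in [9] is $O(|E|d)$, which is cubic when the graph is dense and $d=n$. We write one instance for each fact, with $E$ as the shared guard.

**May analyses.** For a fixed fact, the backward may analysis is
$$\mathit{define}\big(\forall s:\mathit{start}(s)\vee(\neg\mathit{kill}(s)\wedge\exists t:E(s,t)\wedge A(t))\Rightarrow A(s)\big).$$
Here $\mathit{start}$ holds at the exit if the fact belongs to the initial information. It also holds at every node that has a successor and generates the fact.

**Must analyses.** The forward must analysis is
$$\mathit{constrain}\big(\forall t:A(t)\Rightarrow\mathit{ok}(t)\wedge(\mathit{gen}(t)\vee\forall s:\neg E(s,t)\vee A(s))\big).$$
Here $\mathit{ok}$ fails at the entry if the fact is absent from the initial information. It also fails at every node that has a predecessor and kills the fact without generating it.

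Reversing $E$ gives the other two kinds of analysis. All four formulae have width one, and their unary inputs can be prepared in time $O(n^2+nd)$. Proposition 2 and (2) give the following.

**Corollary 1.** *On an arbitrary flow graph with $n$ nodes, a forward or backward, may or must bit-vector analysis with $d$ facts can be solved deterministically in time $O(n^{2.686})$ if $d\le n$, and in time $n^{2+o(1)}\sqrt d$ if $d\le n^{0.32}$.*

No reducibility or bound on loop nesting is assumed. The gain is confined to graphs with many edges: for $d=n$ it applies once $|E|\ge n^{1.69}$.

## 5 Application to Constraint Satisfaction

Consider a network with $v$ variables, none of them isolated, and $e$ binary constraints $C_{ij}$. The initial domains are $I_i\subseteq\mathcal U$, and we write $C_{ji}$ for the converse of $C_{ij}$. Arc consistency is the constrain layer with the universally quantified implications
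$$D_i(x)\Rightarrow I_i(x)\wedge\bigwedge_{j}\big(\exists y:C_{ij}(x,y)\wedge D_j(y)\big),\tag{3}$$
where $j$ ranges over the neighbours of $i$. This layer has width one and size $O(e)$.

A *singleton test* fixes one variable to one of its values and checks that (3) leaves all domains non-empty. *Singleton arc consistency* asks for the largest domains in which every value passes its test. It is the constrain layer
$$\begin{aligned}
D_i(x)&\Rightarrow I_i(x)\wedge\textstyle\bigwedge_j\big(\exists y:D_{ij}(x,y)\big),\\
D_{ii}(x,y)&\Rightarrow\mathit{eq}(x,y),\\
D_{ij}(x,y)&\Rightarrow D_j(y)\wedge\textstyle\bigwedge_k\big(\exists z:C_{jk}(y,z)\wedge D_{ik}(x,z)\big).
\end{aligned}$$
Here $\mathit{eq}$ is equality, $i$ and $j$ range over all variables, and $k$ ranges over the neighbours of $j$. For $x\in D_i$, the sets $D_{ij}(x,\cdot)$ are non-empty arc consistent subdomains that witness the test of $x$. This layer has width two and size $O(ve)$.

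**Corollary 2.** *(a) If all constraints have presentations with product time $T\ge n$, then arc consistency takes time $\tilde O(en\sqrt T)$, and singleton arc consistency takes time $\tilde O(ven^2\sqrt T)$.*

*(b) For a fixed constraint graph with arbitrary constraint relations, all singleton tests on the initial domains can be performed in total time $O(n^{2.686})$.*

*Proof.* Part (a) is Proposition 1. For (b), the at most $n$ tests of one variable are instances of (3) that differ only in a unary input. Apply (2) once for each variable. ∎

The bounds for unstructured constraints are $O(en^2)$ and $O(ven^3)$, respectively [1, 3]. Part (a) improves both by a polynomial factor whenever $T\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$.

## 6 Application to Model Checking

Consider a transition system with $n$ states and no terminal states. In [9], each subformula of a CTL formula $\Phi$ becomes one layer of constant size. Every inner quantifier in these layers is a step along the transition relation, so the resulting formula has width one. On dense systems the classical bound is $O(n^2|\Phi|)$.

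The *temporal depth* of a CTL formula is the nesting depth of its path quantifiers.

**Corollary 3.** *(a) If the transition relation has a presentation with product time $T\ge n$, then the states satisfying $\Phi$ can be computed in time $\tilde O(|\Phi|\,n\sqrt T)$.*

*(b) For an arbitrary transition relation, if $\Phi$ has temporal depth $h\ge1$ and $|\Phi|\le n^{0.32}$, then they can be computed in time $n^{2+o(1)}\sqrt{h|\Phi|}$.*

*Proof.* Part (a) is Proposition 1. For (b), let $d_i$ be the number of subformulae of temporal depth $i$ that begin with a path quantifier. Treat the depths in increasing order. At depth $i$, the arguments of these subformulae are Boolean combinations of sets already computed. Each subformula is thus an instance of one of six fixed layers, namely those for EX, AX, EU, AU, EG and AG. By (2), depth $i$ takes time $n^{2+o(1)}\sqrt{d_i}$. The Cauchy–Schwarz inequality gives $\sum_i\sqrt{d_i}\le\sqrt{h|\Phi|}$. The Boolean connectives take $O(n|\Phi|)$ time in total. ∎

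## 7 Conclusions

For formulae of width one, recursion keeps half of the exponent saved by a fast matrix–vector product. When weighted guards are accessed only through entries and products, no more can be kept. Sharing products between instances gives polynomial improvements on dense inputs in each of the three application areas of [9].

The lower bound concerns this access model and uses weights. It does not rule out faster algorithms for zero-one presentations, or for the concrete problems of Sections 4–6. The upper bound subtracts old contributions from sums, so it needs numerical products and does not apply to Boolean images alone. All bounds are asymptotic, and we make no claim about practical running times.

## A Proof of Lemma 1

Give an element $b\in A$ of priority $\pi$ the key $\pi n+b$. Keys are distinct and have $O(\lambda)$ bits. Consider the binary trie of all possible keys, written with a common length, and create its nodes only when they are first needed. For a node $z$, let $A_z$ be the set of elements of $A$ whose keys lie below $z$, and put
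$$\sigma_z(a)=\sum_{b\in A_z}M[a,b].$$
Since $M$ is non-negative, $\sigma_z(a)>0$ exactly when $a$ has a support in $A_z$.

Each node stores a table and a log. The table holds the values of $\sigma_z$ at the node's last refresh. Before the first refresh it is zero and is not stored. The log lists the insertions into and deletions from $A_z$ since then.

**Updates.** An insertion or deletion is appended to the logs of the $O(\lambda)$ nodes on the path to its key. When a log reaches length $\beta$, the node is refreshed. We build the indicator vector of $A_z$ in time $O(n)$, obtain the new table by one product, and empty the log. Each refresh consumes $\beta$ log entries, so there are $O(r\lambda/\beta)$ refreshes.

**Searches.** To obtain the current value of $\sigma_z(a)$, start from the table entry. Add $M[a,b]$ for each logged insertion of $b$, and subtract it for each logged deletion. This takes time $O(\beta)$. A node that has not been created has value zero.

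If the value at the root is zero, $\mathit{find}(a)$ reports that there is no support. Otherwise it descends, taking the left child if its value is positive and the right child if not. It reaches the support with the least key, and hence one of least priority, in time $O(\beta\lambda)$. ∎

## B Proof of Lemma 2

We may assume that every column is eventually deleted, since further deletions only add assignments. Rename the columns $1,\dots,n$ so that column $b$ is deleted at time $b$. The initial assignments take place at time $0$, and those caused by deleting $b$ take place at time $b$.

Consider an assignment to column $b$ at time $\tau<b$. Its *scale* is $\lfloor\log_2(b-\tau)\rfloor$, which is one of $\lambda$ values. Its *height* is the load of $b$ just after the assignment. Rows leave $b$ only when it is deleted, so the assignments to $b$ have heights $1,2,\dots,L_b$ for some $L_b\le n$. We must bound $N=\sum_bL_b$.

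Put $\varepsilon=1/(2\lambda)$. For a given assignment, let $t_0$ be the least height of an assignment with the same column and the same scale. Call the assignment *deep* if its height is at least $(1+\varepsilon)t_0$, and *shallow* otherwise.

**Shallow assignments.** For a fixed column $b$ and a fixed scale, the shallow assignments have distinct heights in $[t_0,(1+\varepsilon)t_0)$. There are at most $\varepsilon L_b+1$ of them. Summing over scales and columns gives at most $N/2+n\lambda$ shallow assignments.

**Deep assignments.** Fix a row $a$ and a scale $s$, and consider two deep assignments of $a$ of scale $s$. Let the earlier one have column $b$, time $\tau$ and height $t$. Let the later one have column $b'$, time $\tau'$ and height $t'$. The row stays with $b$ until time $b$, so
$$b'\ \ge\ \tau'+2^s\ \ge\ b+2^s\ \ge\ \tau+2^{s+1}.$$

When $a$ was assigned to $b$, the column $b'$ was a remaining support of $a$. By the greedy rule, it already had load at least $t-1$. Its first $t-1$ assignments were therefore made no later than time $\tau$. By the inequality above, they all have scale greater than $s$.

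Hence every assignment to $b'$ of scale $s$ has height at least $t$. Since the later assignment is deep, $t'\ge(1+\varepsilon)t$.

Heights lie between $1$ and $n$, and $\log_2(1+\varepsilon)\ge\varepsilon$. So each row has at most $1+\lambda/\varepsilon=1+2\lambda^2$ deep assignments of each scale. Altogether,
$$N\le N/2+n\lambda+n\lambda(1+2\lambda^2),$$
which gives $N\le4n\lambda+4n\lambda^3\le8n\lambda^3$. ∎

## C Proof of Proposition 1

We solve the layers in order. Computed tuples are kept in tries with balanced search trees at the nodes, so an access takes time $O(\lambda)$ per component.

**Constrain layers.** As in [9], these are reduced to define layers by duality. Introduce a symbol $\bar R$ for the complement of each relation $R$ asserted in the layer. Replace $R(\vec u)\Rightarrow c$ by $\bar c\Rightarrow\bar R(\vec u)$. Here $\bar c$ is obtained from $\neg c$ by pushing the negation inwards and writing $\bar R'$ for $\neg R'$ whenever $R'$ is asserted in the layer.

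By stratification, the new symbols occur only positively. Each step becomes a step of the other kind, and the width is unchanged. Complementation is an order-reversing bijection between the solutions of the two layers. It therefore suffices to compute the least solution of the new layer, and to answer later queries to $R$ from $\bar R$.

**Define layers.** Create a Boolean gate for each subcondition, in the sense of Definition 3, and each valuation of its free variables. Create also a gate for each ground atom of a relation asserted in this layer that arises from a query or an implication. The gates are connected as follows.

- Constants, and queries to inputs or earlier layers, have known values. Any other query copies the gate of its atom.
- An atom is the disjunction of the conditions of those instances of implications that assert it.
- Connectives, and quantifiers that are not steps, are conjunctions or disjunctions of the corresponding gates of their immediate subconditions.

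Over all layers this gives $O(|cls|\,n^w)$ gates and wires. For a quantifier that is not a step, note that each gate of its body feeds just one gate of the quantified condition.

It remains to connect the steps. For each step, and each valuation of its free variables other than $x$, form a *block*. Input $b$ of the block is the gate of $c$ with $y=b$. Output $a$ is the gate of the step with $x=a$. The inputs do not depend on $a$, because $x$ is not free in $c$. There are $O(|cls|\,n^{w-1})$ blocks.

The least solution of the layer is given by the least fixed point of this monotone system. We compute it by work-list propagation with counters [6]: all gates start false, and a gate is set to true when its inputs force it. Outside the blocks, construction and propagation take time $O(|cls|\,n^w\lambda)$. A block is told of its true inputs one at a time, and must report the outputs that they force. Let $M$ present its guard.

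**Existential blocks.** Output $a$ is forced when some true input $b$ has $M[a,b]>0$. Keep the unreported outputs in the structure of Lemma 1 for $M^{\mathsf T}$, all with priority zero. When input $b$ arrives, repeatedly call $\mathit{find}(b)$, reporting and deleting the result, until the search fails.

This reports exactly the newly forced outputs. There are at most $n$ insertions, $n$ deletions and $2n$ searches.

**Universal blocks.** Output $a$ is forced when all supports of row $a$ have arrived as true inputs. Run the greedy rule, deleting column $b$ when input $b$ arrives. Then row $a$ is dropped exactly when output $a$ becomes forced, possibly at the start.

To implement the rule, keep the remaining columns in the structure of Lemma 1 for $M$, with their loads as priorities. Keep also a list of the rows assigned to each column. An assignment takes one search, followed by a deletion and an insertion to raise the priority. Dropping a row takes one search. By Lemma 2 there are $O(n\lambda^3)$ operations in all. That lemma holds for every deletion order, so it does not matter that the inputs depend on earlier outputs.

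**Total cost.** By Lemma 1, each block uses $O(n\lambda^4/\beta)$ products, $O(n)$ time for each of them, and $O(n\beta\lambda^4)$ further time. Multiplying by the number of blocks proves the first claim. Taking $\beta=\lceil\sqrt T\rceil$ proves the second. ∎

## D Proof of Proposition 2

Write $\mu=\mu(n,d)$. Start $d$ runs of the algorithm of Proposition 1 with a common value of $\beta$, and proceed in rounds.

In each round, every unfinished run continues until it terminates or requests a product. For each guard and each direction, collect the requested vectors as the columns of an $n\times d$ matrix, padded with zeros. One matrix multiplication answers all these requests. The formula is fixed, so the multiplications and the handling of their results take time $O(\mu)$ per round.

Each run requests $O(n\lambda^4/\beta)$ products, and this bounds the number of rounds that contain a request. The total time is thus
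$$O\big(n\lambda^4(\mu/\beta+d\beta)\big).$$
Taking $\beta=\lceil\sqrt{\mu/d}\,\rceil$ proves the claim. ∎

## E Proof of Proposition 3

We show that every integer $\ell\ge1$ satisfies
$$p/\ell^2+q\lambda+1\ \ge\ n/(10\ell).\tag{4}$$
Put $m=\lfloor n/(2\ell)\rfloor$. If $m=0$ then (4) is immediate, so assume $m\ge1$. Choose disjoint intervals $I_1<J_1<\dots<I_m<J_m$ in $\mathcal U$, each of length $\ell$. Let $K=\bigcup_tI_t\times J_t$, a set of positions above the diagonal.

**The instances.** Let $\mathcal L$ be the set of matrices with entries in $\{1,\dots,4n^2\}$ strictly below the diagonal and zeros elsewhere. These present acyclic relations.

For $e=(a,b)\in K$, let $\mathcal L_e$ be obtained by setting entry $e$ to $1$ in every member of $\mathcal L$. These matrices present relations with the cycle $a\to b\to a$.

Call $M\in\mathcal L$ *interior* if none of its entries equals $1$ or $4n^2$. By a union bound, at least $3/4$ of the members of $\mathcal L$ are interior.

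**Hidden positions.** Fix the random choices of the algorithm. A *transcript* is the sequence of look-ups and products in a run, together with their answers. Call $e\in K$ *hidden* in a transcript if there is a matrix $\Delta$ with entries in $\{-1,0,1\}$ such that:

- $\Delta[e]=1$;
- all other non-zero entries of $\Delta$ lie strictly below the diagonal;
- every look-up and every product of the transcript gives zero on $\Delta$.

We claim that in every transcript, the fraction of $K$ that is not hidden is at most
$$\eta=(p/\ell^2+q\lambda)/m.$$

Choose $a_t\in I_t$ and $b_t\in J_t$ uniformly and independently, for $t=1,\dots,m$. Discard an index $s$ if some position $(a_s,b_t)$ was looked up. Each look-up is of this form with probability at most $1/\ell^2$, so at most $p/\ell^2$ indices are discarded in expectation. Let $Z$ be the set of remaining indices.

Suppose that the transcript multiplies $q_1$ vectors by $M$ and $q_2$ vectors by $M^{\mathsf T}$. Call $t\in Z$ *right-dependent* if some $u\in\{-1,0,1\}^n$ is orthogonal to the former $q_1$ vectors, has $u[b_t]=1$, and vanishes outside $\{b_j:j\in Z,\ j\le t\}$.

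Let $F$ be the set of indices in $Z$ that are not right-dependent. For $S\subseteq F$, record the inner products of those $q_1$ vectors with the indicator vector of $\{b_j:j\in S\}$. Distinct subsets have distinct records. Otherwise the difference of their indicator vectors, with a suitable sign, would make the largest index in their symmetric difference right-dependent. There are at most $(n+1)^{q_1}$ records, so $|F|\le q_1\lambda$.

Symmetrically, call $t\in Z$ *left-dependent* if some $u'\in\{-1,0,1\}^n$ is orthogonal to the latter $q_2$ vectors, has $u'[a_t]=1$, and vanishes outside $\{a_s:s\in Z,\ s\ge t\}$. The same argument, using the smallest index, shows that at most $q_2\lambda$ indices in $Z$ are not left-dependent.

If $t\in Z$ is dependent on both sides, put $\Delta=u'u^{\mathsf T}$. All products of the transcript vanish on $\Delta$. Its non-zero entries lie at positions $(a_s,b_j)$ with $s\in Z$ and $s\ge t\ge j$, so none of them was looked up. The entry at $(a_t,b_t)$ is $1$. Every other such position has $s>j$, and hence $a_s>b_j$. Thus $(a_t,b_t)$ is hidden.

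The expected number of indices $t$ for which $(a_t,b_t)$ is not hidden is therefore at most $p/\ell^2+q\lambda$. This expectation also equals $m$ times the fraction of $K$ that is not hidden. The claim follows.

**Indistinguishability.** We next show that $\eta\ge1/5$, and may assume $\eta\le1$. Fix one matrix $\Delta$ for each transcript and each position hidden in it.

Suppose that $M$ is interior and $e$ is hidden in its transcript. Then $M+\Delta$ belongs to $\mathcal L_e$. By induction along the run, it produces the same transcript, and therefore the same answer. For fixed $e$ the map $M\mapsto M+\Delta$ is injective, because the transcript of the image determines $\Delta$.

Let $\alpha$ be the probability that the algorithm answers "$D=\emptyset$" on a uniform member of $\mathcal L$. Let $\alpha'$ be that probability on a uniform member of $\mathcal L_e$, for a uniform $e\in K$. Since $|\mathcal L_e|=|\mathcal L|$, the injections give
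$$\alpha'\ge(1-\eta)(\alpha-1/4).$$
This inequality is preserved when we average over the random choices of the algorithm. After averaging, $\alpha\ge2/3$ and $\alpha'\le1/3$. Hence $\eta\ge1/5$, that is, $p/\ell^2+q\lambda\ge m/5$. Since $m\ge n/(2\ell)-1$, this proves (4).

**The trade-off.** Take $\ell=\lceil20(p+n)/n\rceil$, so that $\ell\le21(p+n)/n$ and $p/\ell^2\le n/(20\ell)$. Then (4) gives
$$q\lambda+1\ \ge\ \frac n{20\ell}\ \ge\ \frac{n^2}{420(p+n)},$$
which is the first claim.

Finally, let $n\le T\le n^2$. If $q=0$, the first claim gives $p=\Omega(n^2)$, which suffices. If $q\ge1$, it gives $(p+n)q\ge n^2/(840\lambda)$. As $qT\ge n$, we obtain
$$p+qT\ \ge\ \tfrac12\big((p+n)+qT\big)\ \ge\ \sqrt{(p+n)qT}\ \ge\ n\sqrt{T/(840\lambda)}.\qquad∎$$
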